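# A Simple Proof of the Geometric Programming Theorem for Contingency Tables with Known Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a multinomial three-way table has known marginal probabilities, positive and consistent, of one of three types: all three one-dimensional marginals, a one-dimensional marginal with the complementary two-dimensional one, or two two-dimensional marginals. Wang, Lim, Kim and Hahn (2015) showed that relaxing the marginal equalities to inequalities gives a geometric program without changing the maximum likelihood estimate (MLE) in any nonempty cell. We give a short proof that needs no iteration and no correction formula. A table satisfying the inequalities is viewed as a data file with some blank records, and the blanks are filled in one column at a time. The argument extends to multi-way tables with positive, feasible marginals on disjoint groups of variables, or on groups with the running intersection property if the marginals are completely known. We also settle a case left open by those authors: the relaxation can fail when all three two-dimensional marginals are known.

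*Keywords*: coupling; empty cells; known marginals; multinomial distribution; posynomial; relaxation.

## 1 Introduction

Call a function of positive variables $x_1,\ldots,x_d$ a *monomial* if it has the form $c\,x_1^{\alpha_1}\cdots x_d^{\alpha_d}$ with $c>0$ and real exponents, and a *posynomial* if it is a finite sum of monomials. A *geometric program* (GP) minimizes a posynomial under constraints

$$f_u(x)\le 1,\qquad g_v(x)=1, \tag{1.1}$$

with posynomials $f_u$ and monomials $g_v$. Such problems can be solved globally by standard software (Boyd et al. 2007).

Bricker et al. (1997) applied GPs to contingency tables under order restrictions. Known marginals, a problem that goes back to Deming and Stephan (1940), do not fit (1.1) directly, because they impose equalities on sums. Wang et al. (2015, Theorem 1) proved that in three situations, listed in Section 2.1, these equalities can be replaced by inequalities. Their proof starts from an optimal table of the GP, locates a "pivotal" cell whose constraints are all slack, shows by contradiction that this cell is empty, raises its probability, and repeats. It is carried out separately for two situations and omitted for the remaining one.

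Behind the theorem is a completion property: a table whose marginals are too small can be enlarged until they are right. This property is not new. For example, von Neumann (1953) proved it for doubly substochastic matrices. In optimal transport, Altschuler et al. (2017) completed a matrix by adding a normalized product of its marginal deficits, and Lin et al. (2022) did the same for multi-way arrays. The closest work is Augustino et al. (2026, Lemma 3.5 and Theorem 3.6), who used this correction to relax one-dimensional marginal constraints under a linear objective. If $d_1,\ldots,d_m$ are the deficit vectors and $\tau$ is their common total, one adds

$$\tau^{1-m}\,d_1\otimes\cdots\otimes d_m\ \text{ if }\tau>0,\qquad 0\ \text{ if }\tau=0, \tag{1.2}$$

and then computes the marginals of the result. Adapting (1.2) is the shortest route we know from existing results to the theorem, although we have not seen it used for this purpose.

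In this paper, we avoid both the iteration and the formula. Think of a table as a data file with one column per variable, and of its missing probability as blank records. A one-dimensional marginal depends on only one column. So we fill in the blanks of each column by itself, until every value has its prescribed frequency, and cross-tabulate. The new table has the right marginals by construction, and no cell has lost anything. To handle real numbers, we take the records to be the points of an interval. Defining random variables on a common interval is a standard coupling device (Lindvall 1992); our contribution is its use to reduce the theorem to a statement about one variable.

Section 2 states the theorem and extends it to multi-way tables. Section 3 treats three two-dimensional marginals, and Section 4 compares the proofs. The complete proof of the theorem is Appendix A, which uses no outside result.

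## 2 Relaxation under known marginal probabilities

### 2.1 Three-way tables

Let $X_1,X_2,X_3$ take finitely many values, indexed by $i,j,k$, and let $n_{ijk}$ be the observed counts. A cell is *nonempty* if $n_{ijk}>0$. By a *table* we mean any array $p=(p_{ijk})$ of nonnegative numbers. A subscript "$+$" denotes summation, and $q\ge p$ is meant cell by cell. With $0^0=1$, the multinomial likelihood is proportional to

$$\mathcal L(p)=\prod_{i,j,k}p_{ijk}^{\,n_{ijk}}.$$

The *original problem* is to minimize $1/\mathcal L$ under one of the following systems, in which all right-hand sides are positive constants. Its solutions are the MLEs.

(i) **Three one-dimensional marginals.** For all $i,j,k$,

$$p_{i++}=a_i,\qquad p_{+j+}=b_j,\qquad p_{++k}=c_k, \tag{2.1}$$

where $\sum_i a_i=\sum_j b_j=\sum_k c_k=1$.

(ii) **A one-dimensional marginal and the complementary two-dimensional marginal.** For all $i,j,k$,

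$$p_{i++}=a_i,\qquad p_{+jk}=b_{jk}, \tag{2.2}$$

where $\sum_i a_i=\sum_{j,k}b_{jk}=1$.

(iii) **Two two-dimensional marginals.** For all $i,j,k$,

$$p_{ij+}=a_{ij},\qquad p_{i+k}=b_{ik}, \tag{2.3}$$

where $\sum_j a_{ij}=\sum_k b_{ik}$ for each $i$, and $\sum_{i,j}a_{ij}=1$.

The *relaxed problem* has "$\le$" in place of each "$=$" in the displayed constraints. We allow zero entries in both problems; Remark 1 deals with strictly positive variables. The relaxed feasible set is compact and contains a small positive constant table. Hence the relaxed problem has a solution, and $\mathcal L>0$ at every solution.

**Theorem 1** (Wang et al. 2015). *In each of situations (i)–(iii), the relaxed problem is a GP, and it gives the same estimates as the original problem for all nonempty cells. More precisely, the two optimal values are equal, every MLE solves the GP, and every solution of the GP agrees with an MLE in all nonempty cells.*

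*Proof.* Filling in the blanks enlarges any feasible table of the GP to one with the known marginals, and this cannot decrease $\mathcal L$. Appendix A gives the details. □

**Remarks:**

1. The conclusion for solutions of the GP also holds if its variables must be strictly positive. Mixing with a small constant table shows that every feasible table is a limit of positive feasible tables. So the optimal value is unchanged, and any solution among positive tables is a solution in our sense. One can also simply delete the empty cells from the GP. Setting them to zero preserves feasibility and $\mathcal L$, and the remaining variables are positive at the optimum.

2. The estimates for the nonempty cells are unique, since $\log\mathcal L$ is strictly concave in those entries.

3. The proof also supplies estimates for the empty cells. For example, take situation (i) with binary variables, all marginals equal to $1/2$, and just two observations, $n_{111}=n_{122}=1$. The GP is solved by $p_{111}=p_{122}=1/4$, with zeros elsewhere. In Table 1, each column is filled in without looking at the others, and the four rows then form an MLE.

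Table 1: Filling in the blanks. Each row carries probability $1/4$.

| | $X_1$ | $X_2$ | $X_3$ |
|---|---|---|---|
| from the GP | 1 | 1 | 1 |
| from the GP | 1 | 2 | 2 |
| filled in | **2** | **1** | **2** |
| filled in | **2** | **2** | **1** |

### 2.2 Extension to multi-way tables

Now let there be $m$ variables. For nonempty sets $A_1,\ldots,A_H\subseteq\{1,\ldots,m\}$, write $Z_h=(X_\ell)_{\ell\in A_h}$. Suppose the probabilities of some or all values of each $Z_h$ are known. If only some are known, the total probability of the other values is determined, and we include it as one more constraint on $Z_h$. We assume that some probability table satisfies all the constraints and that all right-hand sides are positive.

**Theorem 2.** *Under these assumptions, the conclusions of Theorem 1 hold if $A_1,\ldots,A_H$ are disjoint.*

This recovers Theorems 2 and 3 of Wang et al. (2015), for the positive constants that the GP form requires. The sets may also overlap, as they do in situation (iii). They have the *running intersection property* if, for each $h\ge2$, the set

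$$S_h=A_h\cap(A_1\cup\cdots\cup A_{h-1})$$

lies in some $A_g$ with $g<h$. Gluing marginals along such a sequence is classical (Vorob'ev 1962); here we do it while keeping a given table in place.

**Theorem 3.** *Under the same assumptions, the conclusions of Theorem 1 hold if $A_1,\ldots,A_H$ have the running intersection property and the distribution of every $Z_h$ is completely known.*

*Proof of Theorems 2 and 3.* See Appendix B. □

## 3 Relaxation under three two-dimensional marginals

Wang et al. (2015, Section 2.1) conjectured that Theorem 1 remains true when $p_{ij+}$, $p_{i+k}$ and $p_{+jk}$ are all known, but found neither a proof nor a counterexample. The conjecture fails even without empty cells.

**Theorem 4.** *In a $2\times2\times2$ table, let all twelve two-dimensional marginal probabilities be $1/4$. Let $n_{111}=n_{222}=9$, and let the other six counts be $1$. The unique MLE is $1/8$ in every cell. The unique solution of the relaxed problem is $3/16$ in cells $111$ and $222$, and $1/16$ in the other cells.*

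*Proof.* See Appendix C. □

The data file shows what goes wrong. This relaxed solution has total $3/4$ and already exhausts every marginal in which two variables agree. The blank records would therefore need three binary variables that are pairwise different. This is the familiar obstruction to combining three pairwise marginals (see Vorob'ev 1962).

## 4 Discussion

Compared with the argument of Wang et al. (2015), our proof needs no pivotal cell, no perturbation of an optimum and no iteration, and one lemma serves all three situations. Compared with a proof through (1.2), it needs no formula linking the variables, no division, no separate case for zero deficit and no calculation of the new marginals. Formula (1.2) corresponds to one particular filling, in which the variables are independent on the blank records. Our proof shows that this choice is unnecessary, since any filling of the separate columns works.

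The gain over (1.2) is the smaller of the two, as that formula is already short, and it remains convenient for computation. We have not treated the order constraints that form the other part of Wang et al. (2015).

## Appendix A: Proof of Theorem 1

**Lemma.** *Let $p$ be a table in variables $X_1,\ldots,X_m$. Give each value of each variable a quota, so that the quotas of every variable add up to the same number $T$. If no one-dimensional marginal of $p$ exceeds its quota, then some table $q\ge p$ has one-dimensional marginals equal to the quotas.*

*Proof.* The entries of $p$ add up to at most $T$. In $[0,T)$, reserve disjoint intervals, one of length $p_x$ for each cell $x$, and set $(X_1,\ldots,X_m)=x$ on that interval.

Consider any one variable. So far it takes each value on a set no longer than that value's quota, and its quotas add up to $T$. So we can cut the unreserved part of $[0,T)$ into intervals, one for each value, that bring every value exactly up to its quota.

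Do this for each variable separately, and let $q_x$ be the length of the set on which $(X_1,\ldots,X_m)=x$. The marginals of $q$ are the quotas, and $q_x\ge p_x$ because this set contains the interval reserved for $x$. □

**Proof of the theorem.** The objective $1/\mathcal L$ is a monomial, and each relaxed constraint, divided by its right-hand side, bounds a posynomial by $1$. So the relaxed problem is a GP.

1. Let $p$ be feasible for the GP. With the known marginals as quotas, the lemma gives a table $q\ge p$ that is feasible for the original problem. In situation (i), apply it to $X_1,X_2,X_3$. In (ii), apply it to the two variables $X_1$ and $(X_2,X_3)$. In (iii), apply it to each two-way slice with $i$ fixed, taking $T=\sum_j a_{ij}=\sum_k b_{ik}$.

2. We have $\mathcal L(q)\ge\mathcal L(p)$, and every table feasible for the original problem is feasible for the GP. Hence the optimal values are equal, and every MLE solves the GP. If $p$ solves the GP, then $q$ is an MLE and $\mathcal L(q)=\mathcal L(p)>0$. Since $q\ge p$, this forces $q_{ijk}=p_{ijk}$ whenever $n_{ijk}>0$. □

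## Appendix B: Proofs of Theorems 2 and 3

As before, the relaxed problem is a GP, and $\mathcal L>0$ at its solutions. Let $p$ be feasible for it. Summing the constraints on $Z_1$ shows that $p$ has total at most $1$. By step 2 of Appendix A, it suffices to find $q\ge p$ satisfying the equalities.

**Proof for Theorem 2:**

Treat each $Z_h$ as one variable. Collect any variables outside the $A_h$ into one more, with no known probabilities. For each of these variables, use the known probabilities as quotas. Give any remaining values their marginals under $p$ as quotas, and raise one of these so that all the quotas add up to $1$. This is possible by the relaxed constraint on the remaining values, or, for the extra variable, because $p$ has total at most $1$. Now apply the lemma with $T=1$. □

**Proof for Theorem 3:**

Reserve intervals in $[0,1)$ as in the lemma, and put $S_1=\emptyset$. For $h=1,\ldots,H$ in turn, we extend $Z_h$ to all of $[0,1)$ so that it has its known distribution.

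At stage $h$, the variables of $Z_h$ already extended are exactly those indexed by $S_h$. Fix their values, and let $E$ be the set where they take those values; if $S_h$ is empty, $E=[0,1)$. The length of $E$ is the sum of the known probabilities of the matching values of $Z_h$. For nonempty $S_h$, this holds because $S_h\subseteq A_g$ for an earlier $g$, and feasibility makes the known distributions of $Z_g$ and $Z_h$ agree on $S_h$.

None of the matching values exceeds its known probability on the reserved intervals. So we can cut the unreserved part of $E$ to bring each of them exactly up to that probability. Doing this for every $E$ defines the other variables of $Z_h$ and completes stage $h$.

Finally, give variables outside the $A_h$ any fixed value on the unreserved part, and define $q$ as in the lemma. □

## Appendix C: Proof of Theorem 4

View the cells as the vertices of a cube. The twelve constraints concern the sums along its twelve edges.

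Under the equalities, adjacent cells add up to $1/4$. So the four cells with $i+j+k$ odd share a value $u$, and the other four equal $1/4-u$. Each class contains $12$ observations. Thus $\mathcal L=\{u(1/4-u)\}^{12}$, which is uniquely maximized at $u=1/8$.

For the relaxed problem, call $111$ and $222$ the corners. Each corner has three neighbors, and each other cell is adjacent to exactly one corner. Hence $\mathcal L$ is the product, over the six edges that meet a corner, of $v^3w$, where $v$ is the corner entry and $w$ is the other entry. Under $v,w\ge0$ and $v+w\le1/4$, this factor is uniquely maximized at $(v,w)=(3/16,1/16)$. The stated table maximizes all six factors at once. It is feasible, since its sums along the other six edges are $1/8$. It is therefore the unique solution. □
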